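\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\wid}{\mathrm{wd}}

\title{A Dichotomy for Size-Independent Distributed Convex Optimization with Clique-wise Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which clique-wise coupled convex constraints can be handled on every network in a number of communication rounds independent of the number $n$ of agents. Each agent has a variable in the unit ball of $\R^d$, an arbitrary private convex set, and a smooth convex cost. The coupled constraints come from a given library. The dimension, the number of agents per constraint, and the number $\Delta$ of constraints per agent are bounded, while messages are unrestricted. Every constraint, and the optimal cost per agent, must be met within $\eps$.
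First, for every closed library and every number of rounds, we show that propagating convex sets through the cliques comes arbitrarily close to the best worst-case violation of any distributed algorithm.
Next, we prove that every closed library has a threshold $\delta$, given by a selection problem for convex sets that involves no network. Constantly many rounds suffice for $\eps>\delta$, whereas the complexity is $\Theta(\log n)$ for $0<\eps<\delta$ and large $\Delta$.
Finally, we classify explicitly the libraries formed by all translates of convex sets with non-empty interior. Exactly three types are size-independent at every tolerance. For these types, $k$ rounds reduce every violation to $2/(k+1)$ on every network.
\end{abstract}

\section{Introduction}

A main reason for using distributed optimization is that one design should keep working as the network grows. Constraints make this demanding. A capacity limit or a safety distance has to hold at every location, so a small average violation is not enough. A designer would therefore like to know which kinds of constraints can be enforced everywhere in a time that does not depend on the size of the system.

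\citet{WS} introduced clique-wise coupled constraints and a clique-based projected gradient method for them. Their $O(1/k^2)$ estimate concerns a penalized objective summed over the network, and its constant is typically of order $n$. It gives no size-independent bound for an individual constraint. \citet{Wu} obtained $O(1/k)$ rates for general coupled constraints, and \citet{Yar} obtained optimal rates for affine ones, in both cases with constants that depend on the whole problem. Size-independence has been studied for particular classes. \citet{Brown} established it for well-conditioned problems with linear equalities, and \citet{KMW} gave local algorithms and lower bounds for packing and covering programs. \citet{Flo} showed that max-min linear programs have no local approximation scheme, and \citet{DN} solved a class of convex network design programs in $O(\log n)$ rounds. We know of no earlier criterion that separates the two behaviors for general convex constraints.

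This paper gives such a criterion. We fix a \emph{library} of admissible constraints and let the network and the agents' private data be arbitrary. First, we describe an algorithm in which the agents propagate convex sets through the cliques and then select points from them. Second, we show that on networks of large degree and girth, every distributed algorithm can be converted into a selection rule of almost the same quality. Third, we combine propagation with a gradient method to handle the objective. Finally, we solve the selection problem for translation-invariant libraries of full-dimensional constraints.

The variables are bounded, and the dimension and the number of agents per constraint are fixed. In this setting we make three contributions.
(i) For every closed library, we determine the exact minimax violation after $k$ rounds over all networks (Theorem~\ref{thm:exact}).
(ii) For every closed library, we locate the tolerance at which the round complexity at large fixed degree jumps from $O(1)$ to $\Theta(\log n)$ (Theorem~\ref{thm:gap}).
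(iii) For all translates of arbitrary full-dimensional convex sets, we reduce size-independence to a test on their normal vectors (Theorem~\ref{thm:class}). For instance, relative-position constraints $\|x_i-x_j-b\|_*\le r$ with $r>0$ pass the test only if $d=1$, or if $d=2$ and the unit ball is a parallelogram.

Several ideas come from constraint satisfaction over finite domains. Set propagation is arc consistency \citep{Mack}, and our selectors are an approximate, convex counterpart of the set functions that characterize width one \citep{FV,DP}. Related classifications concern robust satisfiability \citep{Kun} and anonymous distributed solvability \citep{BD}. For scalar variables, our explicit list reduces to the familiar Horn, dual Horn, and two-variable patterns, and inequality \eqref{eq:theta} below has the form of the index of \citet{Boros} and \citet{KM}. Random processes on locally tree-like graphs are a standard lower-bound tool \citep[e.g.,][]{CMM}, and exponential constraint weights are standard in approximate linear programming \citep{PST}.

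Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} states the general results. Section~\ref{sec:class} gives the explicit classification, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Fix integers $d\ge1$ and $m\ge2$. The Euclidean norm is $\|\cdot\|$, and $B$ is the closed unit ball of $\R^d$. Let $\CK$ be the family of non-empty compact convex subsets of $B$. It is compact in the Hausdorff metric $d_H$. The Euclidean projection $P_K(x)$ is jointly continuous in $(K,x)$. We write $a_+=\max\{a,0\}$. For $u\in\R^d$ and a compact convex set $K$, let
\[
\lo_u(K)=\min_{x\in K}u^\top x,\qquad \hi_u(K)=\max_{x\in K}u^\top x,\qquad \wid_u(K)=\hi_u(K)-\lo_u(K).
\]
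A $\CK$-valued map with closed graph is Borel. This gives the measurability of the set operations used below.

\subsection{Graph Theory}
A network is a finite undirected graph $G$ on the agents $1,\dots,n$. A clique is a set of pairwise adjacent agents. For an ordered clique $\CC=(i_1,\dots,i_m)$, we write $x_\CC=(x_{i_1},\dots,x_{i_m})$. The \emph{incidence graph} of $G$ is the bipartite graph that joins each agent to the maximal cliques containing it. The girth of a graph is the length of its shortest cycle.

\begin{lem}\label{lem:girth}
For $\Delta\ge2$ and $k\ge0$, there is a network $G_{\Delta,k}$ in which every maximal clique has $m$ agents, every agent lies in $\Delta$ maximal cliques, and the incidence graph has girth greater than $4k+6$. It has at most $C^{k+1}$ agents, where $C$ depends only on $m$ and $\Delta$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

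\section{Problem Statement}\label{sec:problem}

We describe a convex constraint by a function that measures its violation.

\begin{defn}
A \emph{constraint function} is a convex function $h:B^m\to[0,\infty)$ whose zero set $Z(h)$ is non-empty and which satisfies
\begin{equation}\label{eq:lip}
|h(x)-h(y)|\le\max_j\|x_j-y_j\|.
\end{equation}
A \emph{library} $\Gamma$ is a non-empty set of constraint functions. It is \emph{closed} if it is closed under uniform convergence.
\end{defn}

For example, $h(x)=\min_{y\in D}\max_j\|x_j-y_j\|$ represents any non-empty compact convex $D\subset B^m$. Finite libraries are closed, and closed libraries are compact by the Arzel\`a--Ascoli theorem. Cliques may be ordered arbitrarily, so we always include in $\Gamma$ the functions obtained by permuting arguments. A constraint on fewer than $m$ agents is a function that ignores some arguments. These positions need not be filled, and the set $B$ stands in for them below.

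An \emph{instance} on $G$ is a problem
\begin{subequations}\label{problem}
\begin{align}
\min_x\quad& f(x)=\sum_{i=1}^n f_i(x_i)\\
\text{s.t.}\quad& x_i\in X_i\quad(i=1,\dots,n),\qquad h_l(x_{\CC_l})=0\quad(l=1,\dots,q),
\end{align}
\end{subequations}
where $X_i\in\CK$ is arbitrary, $h_l\in\Gamma$, and $\CC_l$ is an ordered clique of $G$. Its \emph{degree} is the largest number of constraints $l$ that involve one agent.

\begin{assum}
Every instance is feasible. Each $f_i$ is convex on $B$, and its gradient is $1$-Lipschitz with norm at most $1$.
\end{assum}

The constants $1$ are a normalization, and no constraint qualification is imposed. The optimal value is denoted by $f^*$.

Agent $i$ initially knows $f_i$, $X_i$, and the constraints that involve it. A \emph{$k$-round algorithm} on $G$ produces $x_i\in X_i$ as a Borel function of a shared random seed and of the data held within distance $k$ of $i$. These functions may depend arbitrarily on $G$. Thus, the model allows unlimited messages, unlimited computation, and full knowledge of the topology. The \emph{violation} of an algorithm is the supremum of $\E\,h_l(x_{\CC_l})$ over the instances considered and their constraints. The algorithm is \emph{$\eps$-accurate} if its violation is at most $\eps$ and $\E f(x)\le f^*+\eps n$ on each of these instances.

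\begin{defn}
For $\eps\in(0,1]$ and $\Delta\ge2$, let $T_\Gamma(\eps,\Delta,n)$ be the least $k$ such that every network with at most $n$ agents has a $k$-round algorithm that is $\eps$-accurate on instances of degree at most $\Delta$. The library $\Gamma$ is \emph{scalable} if $\sup_nT_\Gamma(\eps,\Delta,n)<\infty$ for all $\eps$ and $\Delta$.
\end{defn}

Our lower bounds hold in this model. The algorithms for our upper bounds are deterministic and do not use the global topology.

\section{Clique-based Set Propagation}\label{sec:alg}

\subsection{Algorithm description}
For a constraint function $h$ and sets $K=(K_1,\dots,K_m)$, let
\[
S_j(h;K)=\{y_j:\ y\in Z(h),\ y_{j'}\in K_{j'}\text{ for all }j'\ne j\}.
\]
These are the values of the $j$th variable that the other members of the clique can accommodate.

A \emph{history} is a sequence $H=(K(0),\dots,K(k))$ in $\CK$ with $K(0)\supset\dots\supset K(k)$. We always put $K(-1)=B$. The histories form a compact space $\CH_k$. A \emph{rule} is a Borel map $s:\CH_k\to B$ with $s(H)\in K(0)$.

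\begin{algo}[Clique-based set propagation with rule $s$]\label{alg}
For $t=0,\dots,k$, agent $i$ computes
\begin{equation}\label{eq:prop}
K_i(t)=X_i\cap\bigcap_{l:\,i\in\CC_l}S_{j(l,i)}\bigl(h_l;K_{\CC_l}(t-1)\bigr),
\end{equation}
where $j(l,i)$ is the position of $i$ in $\CC_l$. It outputs $x_i=s(K_i(0),\dots,K_i(k))$.
\end{algo}

The step $t=0$ needs no communication, so the algorithm uses $k$ rounds. In general the messages are convex sets. For a linear inequality $\sum_ja_j^\top x_j\le b$, each member only has to send the number $\lo_{a_j}(K_j(t-1))$.

By induction, $K_i(t)$ decreases with $t$ and contains the $i$th component of every feasible point. Hence each constraint, together with the histories of its members, lies in the set $\Omega_k$ of tuples $(h,H_1,\dots,H_m)\in\Gamma\times\CH_k^m$ that satisfy
\begin{equation}\label{eq:Omega}
K_j(t)\subset S_j(h;K(t-1))\quad(1\le j\le m,\ 0\le t\le k),\qquad Z(h)\cap\prod_jK_j(k)\ne\emptyset.
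\end{equation}
Accordingly, define
\[
\delta_k(\Gamma)=\inf_{s}\ \sup_{\Omega_k}\ h\bigl(s(H_1),\dots,s(H_m)\bigr),
\]
where the infimum is over all rules.

\subsection{Discussion on the selection step}
The behavior for large $k$ is governed by the sets that propagation leaves unchanged.

\begin{defn}
A tuple $(h,K_1,\dots,K_m)\in\Gamma\times\CK^m$ is \emph{consistent} if $K_j\subset S_j(h;K)$ for all $j$. A \emph{selector} is a map $s:\CK\to B$ with $s(K)\in K$. Its \emph{defect} is the supremum of $h(s(K_1),\dots,s(K_m))$ over consistent tuples. The \emph{threshold} $\delta(\Gamma)$ is the infimum of the defects of Borel selectors.
\end{defn}

The same selector must serve every constraint in the library and every position within it. Natural selectors, such as the centroid, are often discontinuous. The next lemma shows that this causes no loss for closed libraries.

\begin{lem}\label{lem:dual}
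Let $\Gamma$ be closed. The infima defining $\delta_k(\Gamma)$ and $\delta(\Gamma)$ are unchanged if they are restricted to continuous maps. Moreover, there is a probability measure $\mu$ on $\Omega_k$, invariant under simultaneous permutations of the histories and the arguments of $h$, such that every rule $s$ satisfies
\begin{equation}\label{eq:dual}
\int h\bigl(s(H_1),\dots,s(H_m)\bigr)\,d\mu\ge\delta_k(\Gamma).
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

The first main result says that, in the worst case over networks, the propagated sets contain all the information that is useful for satisfying the constraints.

\begin{thm}\label{thm:exact}
Let $\Gamma$ be a closed library and $k\ge0$.
\begin{itemize}
\item[a)] For every $\eta>0$, there is a continuous rule with which Algorithm~\ref{alg} has violation at most $\delta_k(\Gamma)+\eta$ on every network, for instances of any degree.
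\item[b)] For every $\Delta\ge2$, every $k$-round algorithm on $G_{\Delta,k}$ has violation at least $\delta_k(\Gamma)-\sqrt{m/\Delta}$ on instances of degree at most $\Delta$ with $f=0$.
\item[c)] We have $\delta_k(\Gamma)\ge\delta(\Gamma)$ and $\lim_{k\to\infty}\delta_k(\Gamma)=\delta(\Gamma)$.
\end{itemize}
In particular, the supremum over networks of the optimal $k$-round violation equals $\delta_k(\Gamma)$.
\end{thm}
\begin{proof}
Part a) follows from \eqref{eq:Omega} and Lemma~\ref{lem:dual}. For b) and c), see Appendix~\ref{app:exact}. The last assertion follows by letting $\Delta\to\infty$.
\end{proof}

To treat the objective, we use projections onto the clique constraints, as \citet{WS} do, but we weight them exponentially. Put
\[
r_l(x)=x_{\CC_l}-P_{Z(h_l)}(x_{\CC_l}),\qquad V_l(x)=\tfrac12\|r_l(x)\|^2,\qquad \alpha=\frac1{8m},\qquad \Lambda_t=\sum_{j=1}^t\frac1j.
\]
Starting from any $x_i(0)\in X_i$, the agents iterate
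\begin{subequations}\label{eq:grad}
\begin{align}
w_l(t)&=\Delta^{-1}\exp\bigl(\alpha tV_l(x(t))-\Lambda_t/4\bigr),\\
g_i(t)&=\nabla f_i(x_i(t))+\alpha\sum_{l:\,i\in\CC_l}w_l(t)\,[r_l(x(t))]_{j(l,i)},\\
y_i(t)&=P_{X_i}\bigl(x_i(t)-(t+1)g_i(t)\bigr),\\
x_i(t+1)&=x_i(t)+\frac{y_i(t)-x_i(t)}{t+1}.
\end{align}
\end{subequations}
Each iteration takes one exchange of the vectors $x_i(t)$.

\begin{lem}\label{lem:grad}
Consider any library and any instance of degree at most $\Delta$. Let $\eta\in(0,1]$.
\begin{itemize}
\item[a)] For $t\ge1$, the iteration \eqref{eq:grad} satisfies $f(x(t))-f^*\le n(1+3\Lambda_t)/t$. At most $12n\Delta t^2e^{-t\eta^2/(16m)}$ constraints have $h_l(x_{\CC_l}(t))>\eta$.
\item[b)] Suppose that the agents hold $x_i^\circ\in X_i$ with $h_l(x^\circ_{\CC_l})\le\gamma$ for all $l$. In $O(m\eta^{-3}\log(m\Delta))$ further rounds, with an absolute constant, they can compute $x_i\in X_i$ such that $f(x)\le f^*+\eta n$ and $h_l(x_{\CC_l})\le\max\{\gamma,\eta\}+2\eta$ for all $l$.
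\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

We can now state the dichotomy for problem \eqref{problem}.

\begin{thm}\label{thm:gap}
Let $\Gamma$ be a closed library, $\delta=\delta(\Gamma)$, and $\eps\in(0,1]$.
\begin{itemize}
\item[a)] If $\eps>\delta$, there is $k_0=k_0(\Gamma,\eps)$ such that, for all $\Delta$ and $n$,
\[
T_\Gamma(\eps,\Delta,n)\le k_0+O\bigl(m(\eps-\delta)^{-3}\log(m\Delta)\bigr).
\]
\item[b)] If $\eps<\delta$ and $\Delta>m/(\delta-\eps)^2$, then $T_\Gamma(\eps,\Delta,n)=\Theta(\log n)$ as $n\to\infty$.
\end{itemize}
Consequently, $\Gamma$ is scalable if and only if $\delta(\Gamma)=0$.
\end{thm}
\begin{proof}
a) Let $\eta=(\eps-\delta)/3$. By Theorem~\ref{thm:exact}a and c, Algorithm~\ref{alg} reaches violation $\gamma=\delta+\eta$ in a number $k_0(\Gamma,\eps)$ of rounds. Then apply Lemma~\ref{lem:grad}b.

b) By Theorem~\ref{thm:exact}b and c, every $k$-round algorithm on $G_{\Delta,k}$ has violation greater than $\eps$. By Lemma~\ref{lem:girth}, $T_\Gamma(\eps,\Delta,n)>k$ whenever $n\ge C^{k+1}$. Conversely, take $\eta=\eps$ in Lemma~\ref{lem:grad}a. For some $t=O(\log n)$, its first bound is at most $\eps n$ and its second is less than one.
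\end{proof}

\section{Classification of Translation-invariant Libraries}\label{sec:class}

In applications, the form of a constraint is usually fixed while its offset is data. We now determine the scalable libraries of this kind for full-dimensional constraints.

A \emph{shape} is a closed convex proper subset $R$ of $(\R^d)^m$ with non-empty interior. A boundary point is \emph{regular} if it has a unique supporting hyperplane. Let $\CA(R)$ be the set of outer normals $a=(a_1,\dots,a_m)$ at regular points, normalized by $\sum_j\|a_j\|=1$. We call $a_1,\dots,a_m\in\R^d$ the \emph{blocks} of $a$. A shape is the intersection of its supporting half-spaces at regular points \citep[Theorem~18.8]{Rock}. It is therefore the zero set of the residual
\[
\rho_R(x)=\sup_{a\in\CA(R)}\Bigl(a^\top x-\max_{y\in R}a^\top y\Bigr)_+ ,
\]
which is convex and satisfies \eqref{eq:lip}. For a polyhedron, $\rho_R$ is the largest normalized violation of a facet inequality.

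For a non-empty family $\CS$ of shapes, let $\Gamma(\CS)$ consist of the functions $\rho_{R+v}$ on $B^m$, where $R\in\CS$ and the translate $R+v$ meets $B^m$. This library need not be closed. Let $\CA$ be the set of normals in $\bigcup_{R\in\CS}\CA(R)$ that have at least two non-zero blocks.

\begin{thm}\label{thm:class}
The library $\Gamma(\CS)$ is scalable if and only if at least one of the following conditions holds.
\begin{itemize}
\item[(I)] There is $u\ne0$ such that, in each $a\in\CA$, all blocks except at most one are non-negative multiples of $u$.
\item[(II)] Each $a\in\CA$ has exactly two non-zero blocks, and there are $u,v\in\R^d$ such that all blocks of all $a\in\CA$ lie in $\R u\cup\R v$.
\item[(III)] Each $a\in\CA$ has exactly two non-zero blocks, and there are $u,v\in\R^d$ such that all blocks of all $a\in\CA$ lie in the half-plane $\R u+[0,\infty)v$.
\end{itemize}
More precisely, the following statements hold.
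\begin{itemize}
\item[a)] Under any of the conditions, Algorithm~\ref{alg} with a suitable rule has violation at most $2/(k+1)$ on every network. Moreover, $T_{\Gamma(\CS)}(\eps,\Delta,n)=O(m\eps^{-3}\log(m\Delta))$, with an absolute constant.
\item[b)] If none holds, then $T_{\Gamma(\CS)}(\eps,\Delta,n)=\Theta(\log n)$ for some $\eps$ and $\Delta$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

The rule in part a) averages a selector over the history. For type (I), the selector minimizes $u^\top x$. For type (II), it puts $u^\top x$ and $v^\top x$ at the midpoints of their ranges. Type (III) adds nothing for scalar variables, but for $d\ge2$ it allows a continuum of directions. Its selector comes from Helly's theorem on the line.

\section{Examples}\label{sec:ex}

\begin{exmp}[Allocation]
Let $d=1$ and $h(x)=|\sum_jx_j-b|/m$ with $|b|\le m$. Such equalities appear in the experiments of \citet{WS}. Their threshold is exactly
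\[
\delta=1-2/m .
\]
Indeed, $m$ copies of $[-1,1]$ are consistent for both $b=m-2$ and $b=2-m$, so every selector has defect at least $1-2/m$. Conversely, consistent intervals with midpoints $c_j$ and lengths $\ell_j$ satisfy $|\sum_jc_j-b|\le\frac12\sum_j\ell_j-\max_j\ell_j\le m-2$. Hence the midpoint selector attains this value.
\end{exmp}

\begin{exmp}[Agreement in different coordinates]
Consider $x_2=Ax_1+b$, where $A$ ranges over a compact set of invertible matrices, and let $h=\|x_2-Ax_1-b\|/(1+\|A\|)$. This closed library extends constrained consensus \citep{NOP}. Consistency means $K_2=AK_1+b$. The centroid, taken within the affine hull, therefore has defect zero. It is discontinuous for $d\ge2$, but it is Borel because it is continuous on the sets of each fixed dimension. By Theorem~\ref{thm:gap}, the library is scalable.
\end{exmp}

\begin{exmp}[Norm constraints]
Fix $r>0$ and a norm $\|\cdot\|_*$ on $\R^d$, and consider $\|x_1-x_2-b\|_*\le r$ with arbitrary $b$. The normals are proportional to $(u,-u)$, where $u$ ranges over the regular normals of the unit ball. These vectors span $\R^d$. Conditions (I) and (III) confine them to one line, and (II) confines them to two lines. Thus, the library is scalable exactly when $d=1$, or $d=2$ and the unit ball is a parallelogram. In the Euclidean plane, exact relative positions are scalable by the previous example, while relative positions with a positive tolerance are not.

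For the Euclidean constraint $\|x_\CC-b\|\le r$ on $m$ agents, every direction is a normal. This library is scalable only for $(d,m)=(1,2)$.
\end{exmp}

\begin{exmp}[Spacing]
Let $x_i=(p_i,v_i)\in\R^2$, and consider $p_1+\varphi(v_1)+\psi(v_2)\le p_2-b$ with convex non-decreasing functions $\varphi,\psi:\R\to\R$. Here two agents keep a gap that grows with their speeds or sizes. Every block has a non-negative second coordinate, so the library of all these constraints has type (III).
\end{exmp}

\begin{exmp}[The order $1/k$ cannot be improved in general]
Let $d=1$ and impose $x_i\le x_{i+1}$ on a path of $2k+3$ agents, with $h=(x_i-x_{i+1})_+/2$. Give the first agent the set $\{1\}$, the last agent $\{-1\}$, and all others $[-1,1]$. In $k$ rounds no adjacent pair sees both ends, so the data seen by each pair also occur in a feasible instance. The $2k+2$ differences $\E x_i-\E x_{i+1}$ sum to $2$. Hence every algorithm has violation at least $1/(2k+2)$. In particular, the rate $O(1/k^2)$ is impossible for the individual constraints of this library.
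\end{exmp}

\section{Conclusion}\label{sec:concl}
For closed libraries of clique-wise convex constraints, size-independent distributed optimization is equivalent to a selection problem for convex sets. The value of this problem separates constant from logarithmic round complexity at large fixed degree. For translates of full-dimensional sets, exactly three types of libraries are scalable. We have not optimized the $\eps^{-3}$ cost of treating the objective, and we do not decide the boundary case $\eps=\delta(\Gamma)$. Closed libraries of equality constraints are covered by the general criterion, but an explicit list for them remains open.

\appendix

\section{Proofs of Lemmas \ref{lem:girth} and \ref{lem:dual}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:girth}}
We use the argument of \citet{Mar}. Choose matrices $A_{jl}$, for $1\le j\le m$ and $1\le l\le\Delta$, that freely generate a subgroup of $SL_2(\mathbb Z)$. Let $M$ bound the operator norms of all $A_{jl}^{\pm1}$, and put $p=\lceil M^{4k+6}\rceil+2$. For $g\in SL_2(\mathbb Z/p\mathbb Z)$, join the agent $(j,g)$ to the clique node $(l,gA_{jl})$. Agents then have degree $\Delta$, and clique nodes have degree $m$.

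A cycle of length $\ell$ yields a non-trivial reduced word of length $\ell$ that is congruent to the identity modulo $p$. This integer matrix has an entry of absolute value at least $p-1$. Thus $M^\ell\ge p-1$, and $\ell>4k+6$.

Let two agents be adjacent in $G_{\Delta,k}$ when they share a clique node. Since the girth exceeds six, the maximal cliques are exactly the neighborhoods of the clique nodes. There are at most $mp^4$ agents. \qed

\subsection{Proof of Lemma \ref{lem:dual}}
The set $\Omega_k$ is compact. To see this, consider a convergent sequence in $\Omega_k$. Any point of a limit set $K_j(t)$ is a limit of points of the approximating sets. Extend these points to zeros as in \eqref{eq:Omega} and pass to a convergent subsequence. This proves the first condition in \eqref{eq:Omega} for the limit, and the second follows in the same way. The set of consistent tuples is compact for the same reason.

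Write $F(\mu,s)$ for the integral in \eqref{eq:dual}. The continuous rules form a convex set, which contains $H\mapsto P_{K(0)}(0)$. On this set $F$ is convex in $s$, and it is affine and weakly continuous in $\mu$. The probability measures on $\Omega_k$ form a compact convex set. Under these conditions, the minimax theorem of \citet{Fan} gives
\begin{equation}\label{eq:minimax}
\inf_{s\text{ continuous}}\ \max_\mu F(\mu,s)=\max_\mu\ \inf_{s\text{ continuous}}F(\mu,s).
\end{equation}

Fix $\mu$ and a Borel rule $s$. Let $\nu$ be the sum of the $m$ marginals of $\mu$ on $\CH_k$. Approximate $s$ in $L^1(\nu)$ by continuous maps $\phi:\CH_k\to\R^d$. The map $H\mapsto P_{K(0)}(\phi(H))$ is a continuous rule, and it is pointwise at least as close to $s$ as $\phi$ is. By \eqref{eq:lip}, the inner infimum on the right of \eqref{eq:minimax} is therefore unchanged when Borel rules are allowed.

It follows that the right side of \eqref{eq:minimax} is at most $\delta_k(\Gamma)$. The left side is at least $\delta_k(\Gamma)$, so both equal it. A maximizing $\mu$ satisfies \eqref{eq:dual}. Symmetrizing $\mu$ does not change $F$. The same argument on the consistent tuples proves the assertion for $\delta(\Gamma)$. \qed

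\section{Proof of Theorem \ref{thm:exact}b and c}\label{app:exact}

\subsection{Proof of part b}
Consider a $k$-round algorithm on $G_{\Delta,k}$ with violation $e$. Let $\CC_1,\dots,\CC_q$ be the maximal cliques, each in a fixed order, so that $q=n\Delta/m$. Take $\mu$ from Lemma~\ref{lem:dual}. By symmetry, its $m$ marginals on $\CH_k$ coincide. We construct a rule whose integral in \eqref{eq:dual} is at most $e+\sqrt{m/\Delta}$.

\emph{Step 1: random labels.}
Let $\CT_i$ consist of the cliques that contain an agent within distance $k$ of $i$, together with their members. Put $\CT^l=\bigcup_{i\in\CC_l}\CT_i$. In the incidence graph, $\CT^l$ is the ball of radius $2k+3$ around $\CC_l$, so it is a tree.

On such a tree, we give each agent $j$ a random history $H_j$ and each clique $\CC_c$ a random function $h_c$. Write $\omega_c=(h_c,(H_j)_{j\in\CC_c})$. Draw one $\omega_c$ from $\mu$ and proceed outward, drawing each new tuple from the conditional law of $\mu$ given its one history that is already assigned. Every $\omega_c$ then has law $\mu$, and the branches at each agent $j$ are conditionally independent given $H_j$. These two properties determine the joint law. In particular, the law of the labels on $\CT_i$ is the same in every $\CT^l$ with $i\in\CC_l$.

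\emph{Step 2: feasible instances.}
For each $l$, define a random instance $I_l$ with $f=0$ as follows. Impose $h_c$ on each clique of $\CT^l$, and impose no other coupled constraint. For an agent $j$ within distance $k$ of $\CC_l$, let $X_j$ be the first set $K_j(0)$ of its label. Put $X_j=B$ for all other agents.

This instance is feasible. By the second condition in \eqref{eq:Omega}, we can satisfy $h_l$ with values in the sets $K_j(k)$. Suppose that an agent $j$ at distance $r\le k$ from $\CC_l$ has received a value in $K_j(k-r)$. By the first condition in \eqref{eq:Omega}, each outward clique at $j$ can be satisfied by giving its other members $j'$ values in $K_{j'}(k-r-1)$. Since $\CT^l$ is a tree, no agent is assigned twice. Since $K_{j'}(-1)=B$, all the values lie in the private sets.

For $i\in\CC_l$, the output $x_i$ on $I_l$ is a function of the seed and the labels on $\CT_i$, and this function does not depend on $l$. Hence the joint law of $x_i$ and the tuples $(\omega_c)_{c:\,i\in\CC_c}$ is well defined, without reference to $l$.

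\emph{Step 3: one clique has little influence.}
Define
\[
s_i(H)=\E[x_i\mid H_i=H],\qquad \xi_{il}=\E[x_i\mid\omega_l]-s_i(H_i)\quad(i\in\CC_l).
\]
Since $x_i\in K_i(0)$, the map $s_i$ is a rule after modification on a null set. The $\Delta$ tuples $\omega_l$ at agent $i$ are conditionally independent given $H_i$. The $\xi_{il}$ are therefore the projections of $x_i$ onto mutually orthogonal subspaces of $L^2$, and Bessel's inequality gives
\[
\sum_{l:\,i\in\CC_l}\E\|\xi_{il}\|^2\le\E\|x_i\|^2\le1 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bessel}
\frac1q\sum_l\E\max_{i\in\CC_l}\|\xi_{il}\|\le\sqrt{n/q}=\sqrt{m/\Delta}.
\end{equation}
The function $h_l$ is determined by $\omega_l$. Conditional Jensen's inequality on $I_l$ thus yields
\[
\E\,h_l\bigl((\E[x_i\mid\omega_l])_{i\in\CC_l}\bigr)\le\E\,h_l(x_{\CC_l})\le e .
\]
Combining this with \eqref{eq:lip} and \eqref{eq:bessel}, we obtain
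\begin{equation}\label{eq:avg}
\frac1q\sum_l\E\,h_l\bigl((s_i(H_i))_{i\in\CC_l}\bigr)\le e+\sqrt{m/\Delta}.
\end{equation}

\emph{Step 4: a common rule.}
For $\CC_l=(i_1,\dots,i_m)$, the $l$th term in \eqref{eq:avg} is $\int h(s_{i_1}(H_1),\dots,s_{i_m}(H_m))\,d\mu$. By the symmetry of $\mu$, it is unchanged when $i_1,\dots,i_m$ are permuted. Choose a clique and an ordering of it uniformly at random. Every agent lies in $\Delta$ cliques, so the agent in each position is uniformly distributed. By convexity of $h$, the rule $s=\frac1n\sum_is_i$ satisfies
\[
\int h\bigl(s(H_1),\dots,s(H_m)\bigr)\,d\mu\le e+\sqrt{m/\Delta}.
\]
Comparison with \eqref{eq:dual} proves the claim. \qed

\subsection{Proof of part c}
A consistent tuple gives an element of $\Omega_k$ with constant histories. Restricting a rule to constant histories gives a Borel selector. Hence $\delta_k(\Gamma)\ge\delta(\Gamma)$.

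For the limit, fix $\gamma>0$. By Lemma~\ref{lem:dual}, there is a continuous selector $s$ with defect at most $\delta(\Gamma)+\gamma$. Choose $\eta>0$ so that $d_H(K,K')\le\eta$ implies $\|s(K)-s(K')\|\le\gamma$. Consider the rule
\begin{equation}\label{eq:rule}
\bar s(H)=\frac1{k+1}\sum_{t=0}^ks(K(t)).
\end{equation}

Take a tuple in $\Omega_k$. For $t<k$, let $K_j'(t)$ be the $j$th coordinate projection of the non-empty set $Z(h)\cap\prod_jK_j(t)$. The tuple $(h,K_1'(t),\dots,K_m'(t))$ is consistent, and \eqref{eq:Omega} gives
\[
K_j(t+1)\subset K'_j(t)\subset K_j(t).
\]
Therefore, if $d_H(K_j(t),K_j(t+1))\le\eta$ for all $j$, then
\[
h\bigl(s(K_1(t)),\dots,s(K_m(t))\bigr)\le\delta(\Gamma)+2\gamma .
\]

Fix $j$. For each $t$ with $d_H(K_j(t),K_j(t+1))>\eta$, choose a point of $K_j(t)$ at distance more than $\eta$ from $K_j(t+1)$. The sets are nested, so these points are $\eta$-separated in $B$. There are at most $N=(1+2/\eta)^d$ of them. At the exceptional times, including $t=k$, we use $h\le2$. Convexity now gives
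\[
\delta_k(\Gamma)\le\delta(\Gamma)+2\gamma+\frac{2(mN+1)}{k+1}.
\]
Let $k\to\infty$ and then $\gamma\to0$. \qed

\section{Proof of Lemma \ref{lem:grad}}\label{app:grad}

\subsection{Proof of part a}
Let $z$ be an optimal solution. Write $x=x(t)$, $x^+=x(t+1)$, $y=y(t)$, $g=g(t)$, and $\tau=1/(t+1)$. Put $u_l=\alpha\,r_l(x)^\top(y-z)_{\CC_l}$.

The function $V_l$ is $1$-smooth with gradient $r_l$. The projection inequality gives $r_l(x)^\top(z-x)_{\CC_l}\le-2V_l(x)$. Since $\|(y-x)_{\CC_l}\|^2\le4m$, it follows that
\[
\alpha(t+1)V_l(x^+)\le\alpha tV_l(x)-\alpha V_l(x)+u_l+\tau/4 .
\]
We also have $u_l^2\le8m\alpha^2V_l(x)=\alpha V_l(x)\le1/4$, because $V_l(x)\le2m$. Using $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we obtain
\begin{equation}\label{eq:w}
w_l(t+1)\le w_l(t)(1+u_l).
\end{equation}
Smoothness and convexity of $f$ give
\begin{equation}\label{eq:f}
(t+1)(f(x^+)-f^*)\le t(f(x)-f^*)+\nabla f(x)^\top(y-z)+2n\tau .
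\end{equation}
The projection that defines $y$ gives
\begin{equation}\label{eq:y}
g^\top(y-z)\le\tau(x-y)^\top(y-z)\le\tau\|x-z\|^2/4\le n\tau .
\end{equation}

Let $\Phi_t=t(f(x(t))-f^*)+\sum_lw_l(t)$. Since $g^\top(y-z)=\nabla f(x)^\top(y-z)+\sum_lw_l(t)u_l$, inequalities \eqref{eq:w}--\eqref{eq:y} imply $\Phi_{t+1}\le\Phi_t+3n\tau$. As $\Phi_0=q/\Delta\le n$, we get
\[
\Phi_t\le n(1+3\Lambda_t).
\]
This proves the objective bound. Next, $f(x(t))-f^*\ge-2n$, so $\sum_lw_l(t)\le6nt$ for $t\ge1$. If $h_l(x_{\CC_l}(t))>\eta$, then $V_l(x(t))>\eta^2/2$ by \eqref{eq:lip}. Since $e^{\Lambda_t/4}\le2t$, such a constraint has $w_l(t)\ge e^{t\eta^2/(16m)}/(2t\Delta)$. The bound on their number follows. \qed

\subsection{Proof of part b}
Run \eqref{eq:grad} for $t$ rounds and call the result $\hat x$. Call a constraint \emph{bad} if $h_l(\hat x_{\CC_l})>\eta$. In the graph that joins agents sharing a constraint, let $\ell_i$ be the distance from $i$ to the members of bad constraints, with $\ell_i=\infty$ if there is no path. Set
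\[
\chi_i=(1-\eta\ell_i)_+,\qquad x_i=(1-\chi_i)\hat x_i+\chi_ix_i^\circ\in X_i .
\]
This takes $O(1/\eta)$ more rounds.

On a bad constraint, $x$ agrees with $x^\circ$. On any other constraint, the weights $\chi_i$ differ by at most $\eta$. Replacing them all by one of them moves each $x_i$ by at most $2\eta$ and gives a convex combination of $\hat x_{\CC_l}$ and $x^\circ_{\CC_l}$. Hence $h_l(x_{\CC_l})\le\max\{\gamma,\eta\}+2\eta$ for all $l$.

Each bad constraint makes $\chi_i>0$ for at most $m(m\Delta)^{1/\eta}$ agents, and each such agent changes its cost by at most $2$. By part a),
\[
\frac{f(x)-f^*}{n}\le\frac{1+3\Lambda_t}{t}+24\,t^2(m\Delta)^{1+1/\eta}e^{-t\eta^2/(16m)} .
\]
The right side is at most $\eta$ for $t=\lceil C'm\eta^{-3}\log(m\Delta)\rceil$ with a sufficiently large absolute constant $C'$. \qed

\section{Proof of Theorem \ref{thm:class}}\label{app:class}

\subsection{Proof of part a}
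Define $\theta:\R^d\to[0,1]$ as follows, with $\theta(0)=0$. In case (I), let $\theta=0$ on the ray of $u$. In cases (II) and (III), let $\theta=1/2$ on the non-zero vectors of the two lines or of the half-plane. Let $\theta=1$ elsewhere. Every normal $a\in\CA(R)$ with $R\in\CS$, including those with one non-zero block, satisfies
\begin{equation}\label{eq:theta}
\sum_j\theta(a_j)\le1 .
\end{equation}
We claim that each $K\in\CK$ contains a point $x$ such that
\begin{equation}\label{eq:sel}
c^\top x\le\lo_c(K)+\theta(c)\,\wid_c(K)\qquad\text{for all }c\in\R^d .
\end{equation}
The inequality is automatic when $\theta(c)=1$. In case (I), take a minimizer of $u^\top x$. In the other cases, let $K'=\{(u^\top x,v^\top x):x\in K\}\subset\R^2$.

In case (II), it suffices that $K'$ contain the center of its bounding rectangle. If it did not, some closed half-plane through the center would miss $K'$. Such a half-plane contains a whole side of the rectangle, whereas $K'$ meets every side.

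In case (III), let $\varphi(\xi)=\min\{\zeta:(\xi,\zeta)\in K'\}$. This is a lower semicontinuous convex function on a compact interval. For $c=\beta_1u+\beta_2v$ with $\beta_2\ge0$, the set
\[
J_\beta=\{\xi:\ \beta_1\xi+\beta_2\varphi(\xi)\le\lo_c(K)+\wid_c(K)/2\}
\]
is a compact interval. Any two of these intervals meet. Indeed, the midpoint of minimizers of $c^\top x$ and $c'^\top x$ over $K$ satisfies both required inequalities, and lowering its image to the graph of $\varphi$ preserves them. By Helly's theorem on the line, all the intervals contain a common $\xi$. Any preimage of $(\xi,\varphi(\xi))$ in $K$ satisfies \eqref{eq:sel}.

The points of $K$ that satisfy \eqref{eq:sel} form a compact convex set, and this set has a closed graph as a function of $K$. Its least-norm point $s(K)$ is thus a Borel selector. Run Algorithm~\ref{alg} with the rule \eqref{eq:rule}.

Fix a constraint and one of its regular supporting inequalities $a^\top x\le b$. Write $\lo_j(t)$ and $\hi_j(t)$ for the extreme values of $a_j^\top x_j$ on the propagated set of its $j$th member, and write $\theta_j=\theta(a_j)$. We continue \eqref{eq:prop} to $t=k+1$ for the analysis. Feasibility and \eqref{eq:prop} give
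\[
\kappa(t):=b-\sum_j\lo_j(t)\ge0,\qquad \hi_j(t+1)-\lo_j(t)\le\kappa(t).
\]
By \eqref{eq:sel} and \eqref{eq:theta},
\begin{align*}
\sum_ja_j^\top s(K_j(t))
&\le\sum_j\lo_j(t)+\sum_j\theta_j\bigl(\kappa(t)+\hi_j(t)-\hi_j(t+1)\bigr)\\
&\le b+\sum_j\theta_j\bigl(\hi_j(t)-\hi_j(t+1)\bigr).
\end{align*}
Average over $t=0,\dots,k$. The last sum telescopes, so the output satisfies
\[
a^\top x-b\le\frac{2\sum_j\theta_j\|a_j\|}{k+1}\le\frac2{k+1}.
\]
Taking the supremum over $a$ proves the violation bound. Lemma~\ref{lem:grad}b with $\gamma=\eta=\eps/3$ gives the bound on $T_{\Gamma(\CS)}$. \qed

\subsection{Proof of part b}
\emph{Step 1: reduction to an exact selector.}
Suppose that no selector, measurable or not, has defect zero. The space $\prod_{K\in\CK}K$ of all selectors is compact, and each consistent tuple imposes a closed condition on it. Hence finitely many consistent tuples already admit no exact selector. By compactness, their largest violation has a positive minimum. So some finite library $\Gamma_0\subset\Gamma(\CS)$ has $\delta(\Gamma_0)>0$. Theorem~\ref{thm:gap}b for $\Gamma_0$ gives the lower bound $\Omega(\log n)$, and Lemma~\ref{lem:grad}a gives the upper bound $O(\log n)$ for $\Gamma(\CS)$.

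It therefore suffices to show that a selector $s$ with defect zero forces (I), (II), or (III).

\emph{Step 2: passing to tangent half-spaces.}
Let $z$ be a regular point of $R\in\CS$ with normal $a$. Let $K_1,\dots,K_m$ be any non-empty compact convex subsets of $\R^d$. Put
\[
b=\sum_j\lo_{a_j}(K_j)+\max_j\wid_{a_j}(K_j),\qquad W=\Bigl\{y\in\prod_jK_j:\ a^\top y\le b\Bigr\}.
\]
The set $W$ projects onto each $K_j$, since the other variables can be put at their minimizers.

Fix $\eta>0$ and choose $e\in(\R^d)^m$ with $a^\top e=b+\eta$. The convex cone generated by $R-z$ has closure $\{y:a^\top y\le0\}$, so it contains the open half-space. The compact set $W-e$ lies in a polytope inside this open half-space. By convexity, $z+\lambda(W-e)\subset R$ for all small $\lambda>0$.

Thus, for small $\lambda$, the sets $\lambda K_j$ lie in $B$ and are consistent for the translate $R-z+\lambda e$. This translate is contained in $\{y:a^\top y\le\lambda(b+\eta)\}$. Since $s$ has defect zero and $\eta$ is arbitrary,
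\begin{equation}\label{eq:blow}
\limsup_{\lambda\downarrow0}\ \sum_j a_j^\top\frac{s(\lambda K_j)}{\lambda}\le b .
\end{equation}

\emph{Step 3: removing the scale.}
Every commutative semigroup has an invariant mean \citep{Day}. For $(0,1]$ under multiplication, this is a positive linear functional $\mathcal M$ on bounded functions such that $\mathcal M[1]=1$ and $\mathcal M[\phi(c\,\cdot)]=\mathcal M[\phi]$ for $c\in(0,1]$. Invariance implies $\mathcal M[\phi]\le\limsup_{\lambda\downarrow0}\phi(\lambda)$, so $\mathcal M$ depends only on small arguments. Define, coordinate-wise,
\[
\sigma(K)=\mathcal M\bigl[\lambda\mapsto s(\lambda K)/\lambda\bigr].
\]
Then $\sigma(K)\in K$, and $\sigma(cK)=c\,\sigma(K)$ for all $c>0$. By \eqref{eq:blow},
\begin{equation}\label{eq:hom}
\sum_j\bigl(a_j^\top\sigma(K_j)-\lo_{a_j}(K_j)\bigr)\le\max_j\wid_{a_j}(K_j).
\end{equation}
Put $\theta(0)=0$, and for $u\ne0$ define
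\[
\theta(u)=\sup\{u^\top\sigma(K)-\lo_u(K):\ \wid_u(K)=1\}\in[0,1].
\]
By homogeneity, $\theta(u)$ depends only on the ray of $u$. The sets in \eqref{eq:hom} can be chosen independently of each other, so this $\theta$ satisfies \eqref{eq:theta} for every $a\in\CA$.

\emph{Step 4: conflicts between directions.}
Suppose that non-zero vectors $u_1,\dots,u_r$, with $r\ge2$, and points $v_1,\dots,v_r$ satisfy $u_j^\top v_j=c_j-1$ and $u_j^\top v_i=c_j$ for $i\ne j$. Let $K$ be the convex hull of the points, and write $\sigma(K)=\sum_i\lambda_iv_i$ as a convex combination. Then $\theta(u_j)\ge1-\lambda_j$, so
\begin{equation}\label{eq:conflict}
\sum_{j=1}^r\theta(u_j)\ge r-1 .
\end{equation}
After positive rescaling of the $u_j$, such points exist in each of the following cases.
\begin{itemize}
\item $r=2$, and $u_1,u_2$ lie on different rays. Take $v_2=0$ and $v_1$ with $u_1^\top v_1<0<u_2^\top v_1$.
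\item $r=3$, and the vectors are linearly independent.
\item $r=3$, and the vectors positively span a plane. Rescale them to have sum zero. The map $x\mapsto(u_j^\top x)_j$ is then onto the sum-zero plane of $\R^3$, so we can take $c_j=1/3$.
\end{itemize}

\emph{Step 5: the three types.}
Let $U$ be the set of non-zero blocks of the normals in $\CA$. If $U$ is empty, (I) holds. If $\theta(u)<1/2$ for some $u\in U$, then \eqref{eq:conflict} gives $\theta>1/2$ on every other ray. By \eqref{eq:theta}, each normal has at most one non-zero block off the ray of $u$, which is (I).

Otherwise, $\theta\ge1/2$ on $U$. By \eqref{eq:theta}, every $a\in\CA$ has exactly two non-zero blocks, and $\theta=1/2$ on $U$. By \eqref{eq:conflict} with $r=3$, the span of $U$ has dimension at most two, and no three vectors of $U$ positively span a plane. If $U$ lies in a line or a closed half-plane, then (III) holds.

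In the remaining case, $U$ positively spans a plane. A minimal positively spanning subset of a plane consists of three vectors, or of four vectors on the rays of $\pm u$ and $\pm v$ \citep{Davis}. Only the second possibility is left. A vector of $U$ off these two lines would lie in an open quadrant. Together with the two vectors that bound the opposite quadrant, it would positively span the plane, which is excluded. Hence $U\subset\R u\cup\R v$, and (II) holds. \qed

\end{document}
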